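# Computing Riemannian Center of Mass on Complete Manifolds: Generic Linear Convergence and Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the steepest descent method for the Riemannian $L^2$ and $L^1$ center of mass on an arbitrary smooth complete manifold, with no restriction on the curvature or on the spread of the data. For almost every data set, the $L^2$ method converges linearly to a critical point from every starting point. Suppose that $n$ equally weighted points are drawn independently from densities bounded by $\mu$ on a fixed ball of an $m$-dimensional manifold. Then the expected number of iterations needed to reach gradient norm $\varepsilon$, from the worst starting point in the ball, is $O(\mu n^{m/2}\log(1/\varepsilon))$. The constant depends on the manifold, the ball and the stepsize parameters. A multilevel version of the method comes within $\varepsilon$ of the global minimum value with the same bound on the expected number of evaluations. Analogous results, with larger polynomial and logarithmic factors, hold for the $L^1$ problem when $m\ge2$, $n\ge m+6$ and the descent starts below the cost of every data point. Exceptional data exist: on a nearly round 3-sphere, the $L^2$ method can fail to converge for two points.

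## 1 Introduction

Let $M$ be a complete Riemannian manifold of dimension $m$. A Riemannian $L^p$ center of mass of points $a_1,\dots,a_n\in M$, with weights $w_i>0$ of sum one, is a solution of

$$\min_{x\in M} f_p(x):=\frac1p\sum_{i=1}^n w_i\,d^p(x,a_i). \tag{1}$$

The notion goes back to Grove and Karcher [1], and it is the standard way of averaging directions, rotations, shapes and covariance matrices. We deal with the mean ($p=2$) and the median ($p=1$).

The convergence theory for (1) mostly concerns situations in which the cut locus plays no role. Afsari [2] proved uniqueness for data in small balls. Gradient methods in such balls were analyzed by Afsari et al. [3] and Wang et al. [4]. Bento et al. [5] proved convergence of the steepest descent method on Hadamard manifolds. Hirai et al. [6] gave high-accuracy algorithms on certain spaces of nonpositive curvature, and Boukhateb et al. [7] studied barycenters in CAT($\kappa$) spaces.

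For widely spread data on a general manifold, $f_p$ is nonsmooth and can have many local minimizers. The general argument of Boumal et al. [8] then gives only $O(\varepsilon^{-2})$ iterations to reach gradient norm $\varepsilon$ for $f_2$. For the global problem there is an exact algorithm on the circle [9] and a branch and bound method on the sphere [10]. Arnaudon and Miclo [11] proved uniqueness for almost all data and studied simulated annealing. We know of no earlier bound that is logarithmic in $1/\varepsilon$ on a general manifold.

The argument of [5] suggests a way beyond convexity. There, nonpositive curvature makes the Hessian nondegenerate. This yields the Kurdyka–Łojasiewicz inequality, which forces descent methods to converge [12, 13]. We show that randomness in the data can take the place of the curvature assumption, and we make this quantitative. For $p=2$, the results are as follows.

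- For almost all data, the method converges linearly to a critical point from every start (Theorem 3.1).
- For independent data with bounded densities in a fixed ball, and equal weights, it reaches gradient norm $\varepsilon$ in $O(n^{m/2}\log(1/\varepsilon))$ expected iterations. This holds even if the start is chosen in the ball after seeing the data. If only one point is random, the bound holds with $n^m$ in place of $n^{m/2}$ (Theorem 3.2).
- Within the same bound on the expected cost, a multilevel method solves the global problem to accuracy $\varepsilon$ in value (Theorem 3.3).

The same theorems cover $p=1$, under the additional assumptions and with the additional factors stated there. In the terminology of Spielman and Teng [14], the center of mass problem thus has polynomial smoothed complexity on each fixed compact manifold, when cost is measured in evaluations. Compare the analysis of $k$-means in [15]. The degree of our polynomial grows with the dimension.

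The qualitative result adapts the classical proof that almost every distance function is a Morse function [16, §6]. Related genericity results appear in [11, 17]. For the quantitative results we count near-critical points, as in Yomdin's form of Sard's theorem [18]. Higher derivatives are unavailable here, and the cut loci may be very irregular. We therefore use an integral of Kac–Rice type [19] for Minty's parametrization [20] of the gradient graph, and we expand its Jacobian in mixed discriminants. Each term involves at most $m$ data points, which leaves the others free to randomize the gradient.

Section 2 fixes the notation and describes the method. Section 3 contains the convergence and complexity results. Section 4 gives two examples that show their limits.

## 2 Preliminaries

Throughout, $M$ is connected, complete and of class $C^\infty$, and $p\in\{1,2\}$. We refer to Sakai [21] for Riemannian geometry. Recall that the cut locus $\mathrm{Cut}(a)$ is closed and has volume zero, and that $x\in\mathrm{Cut}(a)$ if and only if $a\in \mathrm{Cut}(x)$.

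Fix $o\in M$ and an arbitrary $R\ge1$, and let $B_j$ be the closed ball with center $o$ and radius $jR$. The data lie in $B_1$. The letter $C$ denotes constants that depend only on $M$, $B_1$ and the parameters $\alpha,\beta$ in (3) below. They never depend on $n$, the weights or the data. We write $\mathbb B_t$ for the closed ball of radius $t$ about $0\in\mathbb R^m$.

Let $V(x,a)$ be the set of $v\in T_xM$ with $\exp_xv=a$ and $\|v\|=d(x,a)$. Put

$$\rho(x):=1\quad(p=2),\qquad \rho(x):=\min\{1,d(x,a_1),\dots,d(x,a_n)\}\quad(p=1).$$

When $\rho(x)>0$, define

$$G_p(x):=\Big\{-\sum_{i=1}^n w_i\|v_i\|^{p-2}v_i\ :\ v_i\in V(x,a_i)\Big\}.$$

Off the cut loci of the data, $G_p(x)=\{\operatorname{grad}f_p(x)\}$. We call $x$ *$r$-critical* if $G_p(x)$ contains a vector of norm at most $r$, and *critical* if it contains $0$.

**Proposition 2.1** *There is $L\ge1$, depending only on $M$ and $B_1$, such that*

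$$f_p(\exp_x\xi)\le f_p(x)+\langle g,\xi\rangle+\frac{L}{2\rho(x)}\|\xi\|^2 \tag{2}$$

*whenever $x\in B_4$, $\rho(x)>0$, $g\in G_p(x)$ and $\|\xi\|\le 8R$.*

*Proof* Let $v\in V(x,a_i)$, let $c(t)=\exp_x(tv)$, and let $\xi(t)$ be the parallel transport of $\xi$ along $c$. The curve $t\mapsto\exp_{c(t)}((1-t)\xi(t))$, $t\in[0,1]$, joins $\exp_x\xi$ to $a_i$. The integral of its squared speed is smooth in $(x,v,\xi)$. At $\xi=0$ it equals $\|v\|^2$, and its gradient in $\xi$ is $-2v$ by the first variation formula. Taylor's formula on a compact set gives

$$d^2(\exp_x\xi,a_i)\le\|v\|^2-2\langle v,\xi\rangle+L\|\xi\|^2 .$$

For $p=2$, sum with the weights $w_i/2$. For $p=1$, first apply $\sqrt{b^2+h}\le b+h/(2b)$ with $b=\|v\|\ge\rho(x)$. □

In particular, $G_p(x)=\{0\}$ at every local minimizer $x\in B_4$ with $\rho(x)>0$.

**Steepest Descent Method (SDM)**

Step 1. Fix $\alpha,\beta\in\,]0,1[$ and take $x^0\in B_1$. If $p=1$, require $f_1(x^0)<\min_if_1(a_i)$.

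Step 2. Given $x^k$, take any $g^k\in G_p(x^k)$ and set $x^{k+1}=\exp_{x^k}(-t_kg^k)$, where

$$\beta\rho(x^k)\le t_k\le1,\qquad f_p(x^{k+1})\le f_p(x^k)-\alpha t_k\|g^k\|^2. \tag{3}$$

Armijo's rule takes the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ that satisfies the second condition. By (2), it satisfies (3) with $\beta=(1-\alpha)/L$. For $p=2$, a fixed stepsize $t\le1/L$ is also covered, with $\alpha=1/2$.

Since $f_p(x^k)\le f_p(x^0)\le(2R)^p/p$, the iterates stay in $B_3$ and $\|g^k\|\le4R$.

The initialization for $p=1$ is the one used in [5]. Such a start exists in $M$ unless a data point already solves (1), and $B_1$ may be enlarged to contain it. As $f_1$ is 1-Lipschitz, for $0<\gamma\le1$ we have

$$f_1(x^0)\le\min_if_1(a_i)-\gamma\quad\Longrightarrow\quad\rho(x^k)\ge\gamma\ \text{ for all }k. \tag{4}$$

Finally, suppose $f_p$ is smooth near a critical point $x^*$ and its Hessian there is nonsingular. Then, near $x^*$,

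$$|f_p(x)-f_p(x^*)|\le c_1d^2(x,x^*),\qquad \|\operatorname{grad}f_p(x)\|\ge c_2\,d(x,x^*) \tag{5}$$

with $c_1,c_2>0$. This gives the Kurdyka–Łojasiewicz inequality at $x^*$, with a multiple of $\sqrt t$ as desingularizing function.

## 3 Computing Riemannian $L^p$ Center of Mass on Complete Manifolds

We begin with the qualitative result. The weights are fixed, and "almost every" refers to Riemannian volume.

**Proposition 3.1** *Let $p=2$, or let $p=1$, $m\ge2$ and $n\ge3$. For almost every $(a_1,\dots,a_n)\in M^n$, the function $f_p$ is smooth near each of its critical points and has a nonsingular Hessian there.*

*Proof* Consider the tuples $(x,v_1,\dots,v_n)$ with $v_i\in T_xM$. If $p=1$, keep only those whose $v_i$ are nonzero and not all parallel. Let $Z$ be the set where $\sum_iw_i\|v_i\|^{p-2}v_i=0$. The derivative of this sum with respect to $(v_i)$ is onto. For $p=1$ this holds because its range is $\sum_iv_i^\perp$. Hence $Z$ is a manifold of dimension $nm$. Define $E(x,v)=(\exp_xv_i)_{i}\in M^n$.

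We discard three null sets of data.

- The critical values of $E|_Z$ form a null set, by Sard's theorem.
- Let $Z_0\subset Z$ be the set where some geodesic $\exp_x(tv_i)$ has its cut point at $t=1$. The scaling $v\mapsto tv$, $t>0$, preserves $Z$, and each orbit meets $Z_0$ at most $n$ times. So $Z_0$ is null, and so is $E(Z_0)$.
- If $p=1$, we discard the data lying on one geodesic. They form a smooth image of a manifold of dimension $2m+n-2<nm$.

For the remaining data $a$, each critical point $x$ comes from some $(x,v)\in Z\setminus Z_0$ with $E(x,v)=a$. Thus $x$ lies on no $\mathrm{Cut}(a_i)$. Both $f_p$ and $\Sigma(y):=(y,(\exp_y^{-1}a_i)_i)$ are therefore smooth near $x$.

If $\operatorname{Hess}f_p(x)\xi=0$, then $d\Sigma(\xi)$ is tangent to $Z$. It lies in the kernel of $dE$, because $E\circ\Sigma$ is constant. Since $a$ is a regular value of $E|_Z$, we get $d\Sigma(\xi)=0$, and so $\xi=0$. □

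**Theorem 3.1** *Let $p=2$, or let $p=1$, $m\ge2$ and $n\ge3$. For almost every data set in $B_1^n$, the following statements hold.*

(a) *Every sequence generated by SDM converges to a critical point $x^*$, and $d(x^k,x^*)=O(\theta^k)$ for some $\theta<1$.*

(b) *If $p=2$ and the stepsize is a constant $t\le t_0(M,B_1)$, then $x^*$ is a strict local minimizer for almost every $x^0\in B_1$.*

*Proof* (a) Take data as in Proposition 3.1. Let $\gamma$ be as in (4) if $p=1$, and $\gamma=1$ if $p=2$. By (3), $\sum_k\|g^k\|^2<\infty$. Limits of minimal geodesics are minimal, so every cluster point is critical. The cluster set is connected, because $d(x^{k+1},x^k)\to0$ in the compact set $B_3$. Critical points are isolated by (5), so $x^k\to x^*$.

Put $\Delta_k=f_p(x^k)-f_p(x^*)\ge0$. For large $k$, (3) and (5) give

$$\Delta_k-\Delta_{k+1}\ge\alpha\beta\gamma c_2^2\,d^2(x^k,x^*)\ge\alpha\beta\gamma c_2^2c_1^{-1}\Delta_k .$$

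Hence $\Delta_k$ decays geometrically, and then so does $d(x^k,x^*)$.

(b) We follow the stable manifold argument of [22]. The map $T(x)=\exp_x(-t\operatorname{grad}f_2(x))$ is smooth in the interior of $B_4$, off the cut loci. For small $t$ and $y=T(x)$, we have $\operatorname{grad}\frac12d^2(\cdot,y)(x)=t\operatorname{grad}f_2(x)$. If $dT(\xi)=0$, differentiation gives

$$\operatorname{Hess}\tfrac12d^2(\cdot,y)\,\xi=t\operatorname{Hess}f_2\,\xi .$$

For small $t$, the operator on the left is at least $\frac12$, while the one on the right is at most $tL<\frac12$. Hence $\xi=0$. So $T$ is a local diffeomorphism, and preimages of null sets are null. In particular, almost every orbit avoids the cut loci.

The critical set in $B_3$ is closed and discrete, hence finite. At a critical point that is not a strict local minimizer, $dT=I-t\operatorname{Hess}f_2$ has an eigenvalue greater than one. By the center-stable manifold theorem, the points whose orbits stay near it form a null set. The union of their iterated preimages is also null. □

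We now turn to complexity. We use the following model, in which the distributions need not be identical.

**(H)** The points $a_1,\dots,a_\ell\in B_1$ are independent, have densities at most $\mu$ with respect to volume, and have weights at least $\omega$. The other data points are fixed arbitrarily in $B_1$. If $p=2$, then $\ell\ge1$. If $p=1$, then $m\ge2$ and $\ell\ge m+6$.

For example, each $a_i$ with $i\le \ell$ may be uniform in a small ball chosen by an adversary. Set

$$\Lambda_2:=\mu\,(\omega\sqrt\ell)^{-m},\qquad \Lambda_1:=\mu^5(\omega\sqrt\ell)^{-m}.$$

For equal weights and $\ell=n$, these are $\mu n^{m/2}$ and $\mu^5n^{m/2}$. We always have $\Lambda_p\ge1/C$, since $\mu\operatorname{vol}(B_1)\ge1$ and $\omega\ell\le1$. Bounds on expectations below are proved for measurable majorants.

**Proposition 3.2** *Assume* (H). *Let $x\in B_4$, and let $I\subset\{1,\dots,\ell\}$ be nonempty, with $|I|\ge5$ if $p=1$. Put $v_i=\exp_x^{-1}a_i$. Then $\sum_{i\in I}w_i\|v_i\|^{p-2}v_i$ has a density bounded by $C\Lambda_p(\ell/|I|)^{m/2}$.*

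*Proof* Write $\mathsf M(X)$ for the essential supremum of the density of $X$. Bobkov and Chistyakov [23] proved that independent random vectors in $\mathbb R^m$ satisfy

$$\mathsf M\Big(\sum_jX_j\Big)^{-2/m}\ge e^{-1}\sum_j\mathsf M(X_j)^{-2/m}. \tag{6}$$

The vector $v_i$ is defined almost surely and has norm at most $5R$. The Jacobian of $\exp_x$ is bounded on that ball, so $\mathsf M(v_i)\le C\mu$. For $p=2$, apply (6) to the vectors $w_iv_i$.

For $p=1$, the law of $v_i/\|v_i\|$ is at most $C\mu$ times the uniform measure on the unit sphere. The Fourier transform of that measure is $O((1+\|\xi\|)^{-(m-1)/2})$. Since $5(m-1)/2>m$, a convolution of five uniform measures on spheres of radii at least $\omega$ has density at most $C\omega^{-m}$. So a sum of five of our terms has density at most $C\mu^5\omega^{-m}$. Apply (6) to $\lfloor|I|/5\rfloor$ disjoint groups of five. The remaining independent terms do not increase $\mathsf M$. □

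Proposition 3.2 concerns a fixed point $x$, whereas the iterates depend on the data and the gradient jumps across the cut loci. The next result lets us pass from one point to all points.

Fix $K\ge1$. Call $q$ a *supergradient* of $u:\mathbb B_3\to\mathbb R$ at $y$ if

$$u(y')\le u(y)+\langle q,y'-y\rangle+\tfrac K2\|y'-y\|^2\qquad\text{for all }y'\in\mathbb B_3. \tag{7}$$

Call $u$ *admissible* if it is $K$-Lipschitz and has a supergradient at every point. Then $\frac K2\|\cdot\|^2-u$ is convex. Let $N_r(u)$ be the largest number of points of $\mathbb B_1$, at mutual distances at least $r$, each having a supergradient of norm at most $r$. Let $u^\delta$ be the convolution of $u$ with a smooth probability density supported in $\mathbb B_\delta$.

**Proposition 3.3** *Let $u$ be admissible, $0<r\le1/5$ and $0<\delta\le r^2/K$. Put $A=2KI-\nabla^2u^\delta$. Then $A$ is positive definite on $\mathbb B_2$, and*

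$$N_r(u)\operatorname{vol}(\mathbb B_r)\le\int_{\mathbb B_2}\mathbf 1_{\{\|\nabla u^\delta\|\le11Kr\}}\det A\,dy,\qquad \int_{\mathbb B_2}\det A\,dy\le\operatorname{vol}(\mathbb B_{5K}). \tag{8}$$

*Proof* The map $\Psi(y)=2Ky-\nabla u^\delta(y)$ has Jacobian matrix $A\succeq KI$, so it is injective on $\mathbb B_2$. Its image lies in $\mathbb B_{5K}$. This proves the second inequality.

Let $y_1,\dots,y_N$ be points as in the definition of $N_r(u)$, and let $\|\zeta-2Ky_j\|<r$. Put $\psi(y)=K\|y\|^2-u(y)-\langle\zeta,y\rangle$. On the sphere $\|y-y_j\|=5r$, inequality (7) gives

$$\psi(y)-\psi(y_j)\ge-2r\cdot5r+\tfrac K2(5r)^2\ge\tfrac52r^2 .$$

Replacing $u$ by $u^\delta$ changes $\psi$ by at most $K\delta\le r^2$. The modified function therefore has a local minimizer $y$ inside this sphere. There $\Psi(y)=\zeta$, and $\|\nabla u^\delta(y)\|=\|2Ky-\zeta\|\le11Kr$.

So the image under $\Psi$ of $\{y\in\mathbb B_2:\|\nabla u^\delta(y)\|\le11Kr\}$ contains the open balls of radius $r$ about the points $2Ky_j$. These balls are disjoint, and a change of variables completes the proof. □

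Let $0<r\le4R$ and $s\in\{1,\frac12,\frac14,\dots\}$. Let $S(r,s)$ be the set of $r$-critical points $x\in B_3$ with $s/2<\rho(x)\le s$. For $p=2$, only $s=1$ occurs. Let $\mathcal N(r,s)$ be the least number of closed balls of radius $rs$ that cover $S(r,s)$. Our main estimate is uniform in $r$ and $s$.

**Proposition 3.4** *Under* (H), *we have $\mathbb E\,\mathcal N(r,s)\le C\Lambda_2$ if $p=2$, and $\mathbb E\,\mathcal N(r,s)\le Cn\Lambda_1$ if $p=1$.*

*Proof* *Step 1: charts.* Choose $c\in\,]0,1/16]$ such that $6c$ is less than the injectivity radius on $B_4$, and $\exp_z$ is 2-bi-Lipschitz on the ball of radius $3c$ for every $z\in B_3$. Let $Y$ be a maximal $cs$-separated subset of $B_3$, chosen independently of the data. For $z\in Y$, identify $T_zM$ with $\mathbb R^m$ and put

$$\chi(y)=\exp_z(csy),\qquad J_y=(d\exp_z)_{csy},\qquad y\in\mathbb B_3 .$$

The sets $\chi(\mathbb B_1)$ cover $B_3$.

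Fix $z$. Let $F_i$ be the sure event if $p=2$, and the event $d(z,a_i)\ge s/3$ if $p=1$. If $\chi(\mathbb B_1)$ meets $S(r,s)$, then $F=\bigcap_iF_i$ holds. Define

$$u_i=\frac{d^p(\chi(\cdot),a_i)}{p\,cs}\ \text{ on }F_i,\qquad u_i=0\ \text{ off }F_i,\qquad u=\sum_iw_iu_i .$$

If $p=1$ and $F_i$ holds, then $d(\chi(y),a_i)\ge s/7$ on $\mathbb B_3$. Moreover,

$$\exp_{\chi(y)}^{-1}\chi(y')=csJ_y(y'-y)+O(s^2\|y'-y\|^2).$$

Apply Proposition 2.1 to the single point $a_i$. It shows that every $u_i$ is admissible for one constant $K\le C$. It also shows that, on $F_i$, the vector $-J_y^*(\|v\|^{p-2}v)$ is a supergradient of $u_i$ at $y$ for each $v\in V(\chi(y),a_i)$.

Since $\|J_y\|\le2$, the function $u$ has a supergradient of norm at most $2r$ at each $y\in\mathbb B_1$ with $\chi(y)\in S(r,s)$. Hence $S(r,s)\cap\chi(\mathbb B_1)$ is covered by $\mathbf 1_FN_{2r}(u)$ balls of radius $rs$.

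*Step 2: the case $\ell\ge m+2$.* This includes $p=1$. We claim that, for every index $j$ and every event $\mathcal E$ determined by $a_j$,

$$\mathbb E\,[\mathbf 1_{\mathcal E\cap F}N_{2r}(u)]\le C\Lambda_p\,\mathbb P(\mathcal E). \tag{9}$$

If $r>1/10$, then $N_{2r}(u)\le C$ and (9) is clear. Otherwise apply (8) with $2r$ in place of $r$. The matrices $A_i=2KI-\nabla^2u_i^\delta$ are positive definite, and

$$\det A=\det\sum_iw_iA_i=\sum_{i_1,\dots,i_m}w_{i_1}\cdots w_{i_m}\,D(A_{i_1},\dots,A_{i_m}), \tag{10}$$

where $D$ is the mixed discriminant. Every term is nonnegative. Indeed, $D$ is multilinear and $D(b_1b_1^T,\dots,b_mb_m^T)=\det(b_1,\dots,b_m)^2/m!$.

Fix $y$ and one term of (10). Put $I=\{1,\dots,\ell\}\setminus\{j,i_1,\dots,i_m\}$, and condition on the points $a_i$ with $i\notin I$. This determines both the term and $\mathcal E$. The conditional probability of $F\cap\{\|\nabla u^\delta(y)\|\le22Kr\}$ is at most

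$$Q_\delta:=\sup\ \mathbb P\Big(\bigcap_{i\in I}F_i\cap\Big\{\Big\|b+\sum_{i\in I}w_i\nabla u_i^\delta(y)\Big\|\le22Kr\Big\}\Big).$$

Here the supremum is over $y\in\mathbb B_2$, $b\in\mathbb B_K$ and $I\subset\{1,\dots,\ell\}$ with $|I|\ge\ell-m-1$. Summing the terms of (10) again and using both parts of (8), we obtain

$$\operatorname{vol}(\mathbb B_{2r})\,\mathbb E\,[\mathbf 1_{\mathcal E\cap F}N_{2r}(u)]\le Q_\delta\,\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{\mathbb B_2}\det A\,dy\Big]\le CQ_\delta\,\mathbb P(\mathcal E).$$

It remains to prove that $\limsup_{\delta\to0}Q_\delta\le C\Lambda_pr^m$. By compactness, the upper limit is approached along a sequence with $\delta_\nu\to0$, $y_\nu\to y$, $b_\nu\to b$ and $I$ fixed. Almost surely $\chi(y)\notin\mathrm{Cut}(a_i)\cup\{a_i\}$ for every $i\in I$. Then $u_i$ is smooth near $y$, and $\nabla u_i^{\delta_\nu}(y_\nu)\to\nabla u_i(y)$. By the reverse Fatou lemma, the upper limit is at most

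$$\mathbb P\Big(\Big\|b-J_y^*\sum_{i\in I}w_i\|v_i\|^{p-2}v_i\Big\|\le22Kr\Big),\qquad v_i=\exp_{\chi(y)}^{-1}a_i .$$

We have $\|J_y^{-1}\|\le2$ and $|I|\ge\ell/(m+2)$, and $|I|\ge5$ if $p=1$. Proposition 3.2 bounds this probability by $C\Lambda_pr^m$, which proves (9).

If $s=1$, then $|Y|\le C$, and we sum (9) over $z$ with $\mathcal E$ the sure event. If $s<1$, then $p=1$. In this case $\chi(\mathbb B_1)$ can meet $S(r,s)$ only if $\mathcal E_{z,j}=\{d(z,a_j)\le2s\}$ holds for some $j$. A ball of radius $2s$ contains at most $C$ points of $Y$, so $\sum_{z,j}\mathbb P(\mathcal E_{z,j})\le Cn$. Summing (9) gives the assertion.

*Step 3: the case $p=2$ and $\ell\le m+1$.* It suffices to prove the bound $C\mu w_1^{-m}$ in one chart, for $r\le1/10$. Condition on $a_2,\dots,a_n$. Let $\Gamma$ be the set of pairs $(y,q)$ such that $y\in\mathbb B_1$ and $q$ is a supergradient of $\sum_{i\ge2}w_iu_i$ at $y$. Put $\zeta=2Ky-q\in\mathbb B_{3K}$.

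For two such pairs, (7) gives $\langle q-q',y-y'\rangle\le K\|y-y'\|^2$. Therefore

$$\|y-y'\|\le\|\zeta-\zeta'\|/K,\qquad\|q-q'\|\le3\|\zeta-\zeta'\|.$$

So $\Gamma$ splits into at most $Cr^{-m}$ pieces on which $y$ and $q$ vary by at most $r$.

Let $\chi(y)$ be $r$-critical, with $y\in\mathbb B_1$. Then there are $(y,q)\in\Gamma$ and $v_1\in V(\chi(y),a_1)$ with $\|q-w_1J_y^*v_1\|\le2r$. We say that $a_1$ *uses* the piece containing $(y,q)$.

If two positions of $a_1$ use the same piece, their pairs $(y,J_y^*v_1)$ differ by at most $6r/w_1$. Now $a_1=\exp_{\chi(y)}v_1$ is a smooth function of this pair, which ranges over a fixed compact convex set. So the positions that use a given piece form a subset of $B_1$ of diameter at most $Cr/w_1$. Its probability is at most $C\mu(r/w_1)^m$. The expected number of used pieces is thus at most $C\mu w_1^{-m}$, and each requires only one ball of radius $r$. □

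Let $T_2(\varepsilon)$ be the supremum of $\#\{k:\|g^k\|>\varepsilon\}$ over all sequences generated by SDM for $f_2$. Define $T_1(\varepsilon,\gamma)$ in the same way for $f_1$, over the sequences with $f_1(x^0)\le\min_if_1(a_i)-\gamma$, and as $0$ if there are none. The start, the geodesics and the stepsizes may all depend on the data. Since $d(x^{k+1},x^k)\le\|g^k\|$, these quantities also bound the first $k$ with $d(x^{k+1},x^k)\le\varepsilon$, which is the type of stopping rule used in [5].

**Theorem 3.2** *Assume* (H) *and let $0<\varepsilon,\gamma\le1/2$. Then*

$$\mathbb E\,T_2(\varepsilon)\le C\Lambda_2\log\frac1\varepsilon,\qquad \mathbb E\,T_1(\varepsilon,\gamma)\le Cn\Lambda_1\log\frac1\gamma\,\log\frac1\varepsilon .$$

*Moreover, almost surely, every sequence generated by SDM has finite length and converges to a critical point.*

*Proof* Let $r$ range over the numbers $4R\,2^{-j}$, $j\ge0$. Say that an index $k$ has type $(r,s)$ if $r/2<\|g^k\|\le r$ and $s/2<\rho(x^k)\le s$. Then $x^k\in S(r,s)$, and (3) gives

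$$f_p(x^k)-f_p(x^{k+1})\ge\alpha\beta sr^2/8 .$$

Suppose that $x,x'\in S(r,s)$ lie in one ball of radius $rs$. Applying (2) at each of them gives

$$|f_p(x)-f_p(x')|\le2sr^2+\frac Ls(2rs)^2\le6Lsr^2. \tag{11}$$

The values $f_p(x^k)$ never increase. So each such ball accounts for at most $1+48L/(\alpha\beta)$ indices of type $(r,s)$, and there are at most $C\mathcal N(r,s)$ indices of that type in all.

Sum over $r>\varepsilon$ and, if $p=1$, over $s\ge\gamma$, using (4). Proposition 3.4 gives both bounds.

Similarly, the length of any such sequence is at most $C\sum_{r}\sum_{s\ge\gamma}r\,\mathcal N(r,s)$, which has finite expectation. Taking $\gamma=\frac12,\frac14,\dots$ shows that almost surely all sequences have finite length. Their limits are critical, as in the proof of Theorem 3.1. □

**Remark 3.1** By Proposition 3.4 and (11), the values of $f_2$ at $r$-critical points of $B_3$ form a set of expected measure at most $C\Lambda_2r^2$. This is a global form of the Kurdyka–Łojasiewicz inequality with exponent $1/2$. It requires no lower bound on the eigenvalues of a Hessian.

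We now address the global problem. For $j\ge1$, let $h_j=2^{-j}$ and let $Y_j$ be a maximal $h_j$-separated subset of $B_3$. These nets and the constant $L$ do not depend on the data, and we regard them as given. The method discards a net point when its steepest descent step, with stepsize $\rho/L$, is longer than twice the mesh.

**Multilevel Method (MM)**

Step 1. Set $P_1=Y_1$ and $j=1$.

Step 2. Let $P_j'$ consist of the points $z\in P_j$ such that $\rho(z)=0$, or $\rho(z)\|g\|\le2Lh_j$ for a computed $g\in G_p(z)$.

Step 3. If $Lh_j\le\varepsilon$, return a point of $P_j'$ with the least value of $f_p$. Otherwise set $P_{j+1}=\{z\in Y_{j+1}:d(z,P_j')\le2h_j\}$, increase $j$ by one and go to Step 2.

Its cost is the number $\sum_j|P_j|$ of evaluations. Each evaluation uses $n$ minimal geodesics, as does one gradient evaluation in SDM.

**Theorem 3.3** *Let $0<\varepsilon\le1/2$. For all data in $B_1$, MM returns a point $z$ with $f_p(z)\le\min_Mf_p+\varepsilon$. Under* (H), *its expected cost is at most $C\Lambda_2\log(1/\varepsilon)$ if $p=2$, and at most $Cn\Lambda_1\log^2(1/\varepsilon)$ if $p=1$.*

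*Proof* Let $x^*\in B_3$ be a global minimizer, and choose $z_j\in Y_j$ with $d(z_j,x^*)\le h_j$. We show that $z_j$ passes the test in Step 2.

If $p=1$ and $\rho(z_j)\le2h_j$, this follows from $\|g\|\le1$. Otherwise $\rho(x^*)\ge\rho(z_j)/2>0$, and so $G_p(x^*)=\{0\}$. Apply (2) at $z_j$ with $\xi=-\rho(z_j)g/L$, and then at $x^*$. This gives

$$\frac{\rho(z_j)}{2L}\|g\|^2\le f_p(z_j)-f_p(x^*)\le\frac{Lh_j^2}{\rho(z_j)},$$

so $z_j$ passes the test. Since $d(z_{j+1},z_j)\le2h_j$, induction gives $z_j\in P_j'$ at every level. Finally, $f_p(z_j)-f_p(x^*)\le Lh_j$, by (2) if $p=2$ and by the Lipschitz property if $p=1$. This proves the first assertion.

For the cost, note that $|P_1|\le C$ and $|P_{j+1}|\le C|P_j'|$. The points of $P_j'$ with $s/2<\rho\le s$ lie in $S(r,s)$, where $r=\min\{4R,4Lh_j/s\}$. A ball of radius $rs\le4Lh_j$ contains at most $C$ points of $Y_j$. So there are at most $C\mathcal N(r,s)$ such points. If $p=1$, at most $Cn$ points of $Y_j$ have $\rho\le h_j$, and the others involve $j$ values of $s$.

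Proposition 3.4 now gives $\mathbb E|P_j'|\le C\Lambda_2$ for $p=2$, and $\mathbb E|P'_j|\le Cn\Lambda_1j$ for $p=1$. There are at most $C\log(1/\varepsilon)$ levels. □

These bounds are exponential in the dimension. In nonnegative curvature, the conditioning of the global center itself depends on the dimension only linearly. The proof combines the relation between extendable geodesics and quadratic growth, used in [24], with a Jacobian estimate from [25].

**Proposition 3.5** *Let $M$ be compact, with nonnegative sectional curvature and diameter $\Delta$. Fix $a_2,\dots,a_n$, and let $a_1$ have a positive density whose logarithm is $(1/\sigma)$-Lipschitz. Let $0<\eta<1$. With probability at least $1-\eta(m+\Delta/\sigma)$, there is $x^*\in M$ such that*

$$f_2(x)\ge f_2(x^*)+\tfrac12\eta w_1\,d^2(x,x^*)\qquad\text{for all }x\in M. \tag{12}$$

*Proof* Put $H=\frac12\sum_{i\ge2}w_id^2(\cdot,a_i)$ and

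$$\psi(b)=\min_x\Big\{\tfrac12d^2(x,b)+\frac{H(x)}{(1-\eta)w_1}\Big\}.$$

This function is $d^2/2$-concave, so the following facts hold [25, Sect. 3, Lemmas 5.3 and 6.1]. For almost every $b$, the minimum is attained at $x_b=\exp_b(-\operatorname{grad}\psi(b))$, and this geodesic is minimal. The map $\Phi(b)=\exp_b(-\eta\operatorname{grad}\psi(b))$ is injective on a set of full measure. Since the Ricci curvature is nonnegative, its Jacobian is at least $(1-\eta)^m$ almost everywhere.

As $d(b,\Phi(b))\le\eta\Delta$, the area formula shows that the image of $\Phi$ has probability at least $(1-\eta)^me^{-\eta\Delta/\sigma}\ge1-\eta(m+\Delta/\sigma)$. If $a_1=\Phi(b)$, Toponogov's theorem gives

$$d^2(x,a_1)\ge(1-\eta)d^2(x,b)+\eta\,d^2(x,x_b)-\eta(1-\eta)d^2(b,x_b),$$

with equality at $x=x_b$. Multiply by $w_1/2$, add $H(x)$ and use the minimality of $x_b$. This gives (12) with $x^*=x_b$. □

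On this event the center is unique, and the output of MM lies within distance $\sqrt{2\varepsilon/(\eta w_1)}$ of it.

## 4 Examples

We first show that "almost every data set" cannot be replaced by "every data set" in Theorem 3.1. We realize a spiral valley, of the kind discussed in [12], inside a center of mass problem.

**Proposition 4.1** *There are metrics on $S^3$, arbitrarily $C^\infty$-close to the round one, with the following property. For two suitable points of equal weight and a suitable $x^0$, every sequence generated by SDM for $f_2$ has a whole circle of cluster points.*

*Proof* Let $a_1,a_2$ be the poles of the round sphere, $N=S^2$ its equator, and $\varrho$ the round distance to $a_1$. On $N$, use latitude $y$ and longitude $\vartheta$. Put $u=\vartheta-1/y$ and

$$W=\lambda\,\kappa(y)\,e^{-1/y}\big(\tfrac65+\sin u\big)\quad(y>0),\qquad W=0\quad(y\le0).$$

Here $\lambda>0$ is small, and $\kappa$ is a smooth cutoff equal to $1$ for $y\le1/2$ and to $0$ for $y\ge1$. Then $W$ is smooth on $N$.

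*The metric.* By the method of characteristics, the equation $\|\operatorname{grad}\tilde U\|=1$, with $\tilde U=\sqrt{\pi^2/4+2W}$ on $N$, has a solution on a fixed band around $N$. It tends to $\varrho$ in $C^\infty$ as $\lambda\to0$. With a fixed cutoff, glue $\tilde U$ near $N$ to $\varrho$ near $a_1$. This gives a function $U$ on the closed upper hemisphere.

Multiply the round metric there by $\|\operatorname{grad}U\|^2$, and extend it by reflection in $N$. The new metric is round near $N$ and near the poles. Hence it is smooth, and it tends to the round metric as $\lambda\to0$.

In the new metric, $U$ has unit gradient. For small $\lambda$, its descending gradient lines strictly decrease $\varrho$ and end at $a_1$. Any path can be folded into the upper hemisphere without changing its length. Therefore $d(\cdot,a_1)=U$ on that hemisphere, and the gradient line is the only minimal geodesic from $x\in N$ to $a_1$.

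By symmetry, on $N$ we have $f_2=\pi^2/8+W$ and $G_2=\{\operatorname{grad}_NW\}$. Since $N$ is totally geodesic, SDM started in $N$ is steepest descent for $W$ on the round 2-sphere.

*The iterates.* Put $b(u)=\frac65+\sin u+\cos u$. For $0<y<1/2$,

$$\partial_yW=\lambda e^{-1/y}y^{-2}b(u),\qquad\partial_\vartheta W=\lambda e^{-1/y}\cos u .$$

Lift $\vartheta$ to $\mathbb R$, and set $\tau_k=t_k\lambda e^{-1/y_k}$. A step has length $O(\tau_ky_k^{-2})=o(y_k)$. Taylor expansion gives

$$u_{k+1}-u_k=-\tau_ky_k^{-4}\big(b(u_k)+o(1)\big),$$

uniformly as $y_k\to0$.

We have $b(-3\pi/4)<0<b(-\pi/2)$, and the increments are small. Hence $u_k$ cannot leave $[-3\pi/4,-\pi/2]$ while $y_k$ is small. Start with $u_0$ in this interval and $y_0>0$ small enough. By induction $y_k$ remains positive and small, because $W(x^k)\le W(x^0)$ gives $e^{-1/y_k}\le11e^{-1/y_0}$.

The function $W$ has no critical point with $0<y<1/2$ and $u$ in this interval. Since $g^k\to0$, it follows that $y_k\to0$. Then $\vartheta_k=u_k+1/y_k\to\infty$, with increments tending to zero. Every point of the circle $y=0$ is therefore a cluster point. □

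In this example $\sum_k\|g^k\|=\infty$. So $T_2(\varepsilon)$ is not $O(\varepsilon^{-\nu})$ for any $\nu<1$. By Theorem 3.2, moving one pole uniformly at random in a ball of any fixed radius, however small, makes its expectation $O(\log(1/\varepsilon))$.

**Remark 4.1** For $p=2$, the order $n^{m/2}$ in Proposition 3.4 is optimal. Take $n$ independent uniform points of equal weight on the torus $\mathbb R^m/\mathbb Z^m$. Off the cut loci $\operatorname{Hess}f_2=I$, so almost surely every critical point is a local minimizer.

Parametrize the manifold $Z$ of Proposition 3.1 by $(x,v_2,\dots,v_n)$. The map $E$ then has Jacobian $n^m$. By the area formula, the expected number of critical points equals the density at $0$ of the mean of $n$ independent uniform vectors in $[-\frac12,\frac12]^m$. By the local central limit theorem, this is $(1+o(1))(6n/\pi)^{m/2}$. Letting $r\to0$ and using Fatou's lemma gives the same lower bound for $\liminf_{r\to0}\mathbb E\,\mathcal N(r,1)$.

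## 5 Conclusions

For almost all data, the convergence of steepest descent for the $L^2$ center of mass extends from Hadamard manifolds to all smooth complete manifolds, with a critical point as limit and a linear rate. For randomly perturbed data in a fixed ball, the expected costs of reaching a small gradient and of approximating the global minimum are both logarithmic in the inverse accuracy. The $L^1$ problem satisfies similar bounds under the stated restrictions.

We do not know whether the power of $n$ in Theorem 3.2 is optimal, although for $p=2$ it is optimal in the covering estimate behind it. That theorem also does not bound the time spent near saddle points while the gradient is below $\varepsilon$. A polynomial bound on the time SDM needs to approach a local minimizer from a random start remains open.

## References

1. Grove, K., Karcher, H.: How to conjugate $C^1$-close group actions. Math. Z. **132**, 11–20 (1973)
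2. Afsari, B.: Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. Proc. Am. Math. Soc. **139**, 655–673 (2011)
3. Afsari, B., Tron, R., Vidal, R.: On the convergence of gradient descent for finding the Riemannian center of mass. SIAM J. Control Optim. **51**, 2230–2260 (2013)
4. Wang, J., Wang, X., Li, C., Yao, J.C.: Convergence analysis of gradient algorithms on Riemannian manifolds without curvature constraints and application to Riemannian mass. SIAM J. Optim. **31**, 172–199 (2021)
5. Bento, G.C., Bitar, S.D.B., Cruz Neto, J.X., Oliveira, P.R., Souza, J.C.O.: Computing Riemannian center of mass on Hadamard manifolds. J. Optim. Theory Appl. **183**, 977–992 (2019)
6. Hirai, H., Nieuwboer, H., Walter, M.: Interior-point methods on manifolds: theory and applications. arXiv:2303.04771 (2023)
7. Boukhateb, Y., Brunel, V.-E., Stromme, A.J.: Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909 (2026)
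8. Boumal, N., Absil, P.-A., Cartis, C.: Global rates of convergence for nonconvex optimization on manifolds. IMA J. Numer. Anal. **39**, 1–33 (2019)
9. Hotz, T., Huckemann, S.: Intrinsic means on the circle: uniqueness, locus and asymptotics. Ann. Inst. Stat. Math. **67**, 177–193 (2015)
10. Eichfelder, G., Hotz, T., Wieditz, J.: An algorithm for computing Fréchet means on the sphere. Optim. Lett. **13**, 1523–1533 (2019)
11. Arnaudon, M., Miclo, L.: Means in complete manifolds: uniqueness and approximation. ESAIM Probab. Stat. **18**, 185–206 (2014)
12. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
13. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. **137**, 91–129 (2013)
14. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
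15. Arthur, D., Manthey, B., Röglin, H.: Smoothed analysis of the $k$-means method. J. ACM **58**(5), Art. 19 (2011)
16. Milnor, J.: Morse Theory. Princeton University Press, Princeton (1963)
17. Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. Proc. Am. Math. Soc. **139**, 2519–2527 (2011)
18. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515 (1983)
19. Azaïs, J.-M., Wschebor, M.: Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken (2009)
20. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
21. Sakai, T.: Riemannian Geometry. American Mathematical Society, Providence (1996)
22. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. **176**, 311–337 (2019)
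23. Bobkov, S.G., Chistyakov, G.P.: Bounds on the maximum of the density for sums of independent random variables. J. Math. Sci. **199**, 100–106 (2014)
24. Ahidar-Coutrix, A., Le Gouic, T., Paris, Q.: Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. Probab. Theory Relat. Fields **177**, 323–368 (2020)
25. Cordero-Erausquin, D., McCann, R.J., Schmuckenschläger, M.: A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. Invent. Math. **146**, 219–257 (2001)
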